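\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Restart thresholds of sharp order for the thick restarted Arnoldi algorithm and its splitting hybrids for computing PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods for computing PageRank with a damping factor $\alpha$ close to 1 alternate the thick restarted Arnoldi algorithm with a splitting iteration. We determine, up to constant factors, which parameters guarantee convergence. Suppose that each restart retains $p$ Ritz values and discards $d\ge4$. We work in exact arithmetic, allow arbitrary column stochastic link matrices, and assume that $1-\alpha$ is small and that the order $n$ exceeds a fixed power of $(p+d)/(1-\alpha)$. Then the search spaces capture the PageRank vector in the limit, for every Google matrix and every positive initial vector, if and only if, up to constants,
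\[
p\gtrsim\frac{\log n}{1-\alpha}\qquad\text{and}\qquad d\gtrsim\frac{\log n}{(1-\alpha)^2}.
\]
If $d\ge p$ and $\ell$ sweeps of a fixed power, inner-outer or multi-step splitting iteration are applied to the restart vector, the same holds with $d+\ell$ in place of $d$. The main point is that the square is necessary. We construct Google matrices on which the algorithm produces the same Hessenberg matrix forever, and all its Ritz vectors are almost orthogonal to the PageRank vector. For general nonnormal matrices and no sweeps, we show that restart lengths up to the corresponding quadratic threshold allow convergence to wrong eigenvalues from an open set of initial vectors.
\end{abstract}

\noindent\textbf{AMS Classification:} 65F15, 65F10, 65C40

\section{Introduction}

PageRank orders the nodes of a network by the fraction of time that a random surfer spends at each of them \cite{Page}. The surfer follows a link with probability $\alpha$ and otherwise jumps to a random node. The transition matrix of this walk is the Google matrix
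\begin{equation}\label{google}
G=\alpha P+(1-\alpha)ve^\T .
\end{equation}
Here $P\in\R^{n\times n}$ is column stochastic, $e$ is the vector of all ones, and the teleportation vector $v$ is a probability vector, usually $e/n$. We allow every column stochastic $P$, so links may carry weights. The PageRank vector $x_*$ is defined by $Gx_*=x_*$ and $e^\T x_*=1$. Throughout the paper,
\[
\delta=1-\alpha .
\]

The power method reaches accuracy $\tau$ within $\lceil\delta^{-1}\log(2/\tau)\rceil$ steps, which is slow for small $\delta$. Gleich et al.\ \cite{Gleich} introduced the inner-outer iteration, and Golub and Greif \cite{GG} introduced a refined Arnoldi algorithm. Wu and Wei \cite{WW} alternated power steps with the thick restarted Arnoldi algorithm, which is equivalent to Sorensen's implicitly restarted method with exact shifts \cite{Morgan,Sorensen}. Gu and Wang \cite{GW} and Dong et al.\ \cite{Dong} replaced the power steps by splitting iterations. Meng, Dong and Feng \cite{MDF} continued this line with a multi-step splitting iteration (MIIO) and its Arnoldi hybrids. They left the convergence of the Arnoldi-type algorithms and the choice of their parameters for future work. These two questions are our starting point.

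The estimate in \cite[Theorem 4]{MDF}, like that of Saad \cite{Saad}, bounds the distance from $x_*$ to one Krylov subspace. It does not say what survives the next restart. Beattie et al.\ \cite{BER,BES} gave bounds for restarted Krylov subspaces in terms of the restart polynomials, but with exact shifts these polynomials depend on the run. Sorensen \cite{Sorensen} proved convergence for Hermitian matrices, and Carden \cite{Carden} treated a restricted class of non-Hermitian ones. In the other direction, Embree \cite{Embree} showed that an exact shift can coincide with the wanted eigenvalue, and Duintjer Tebbens and Meurant \cite{DTM} showed that any Ritz values are possible when nonnormality is unrestricted. Related questions are listed as open in \cite[Section 3.3]{Simons}. The nonnormality of a Google matrix is limited by its order, so the natural question is quantitative: which parameters are safe for given $n$ and $\alpha$?

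We answer this question in exact arithmetic. Let each cycle build a Krylov subspace of dimension $m=p+d$, retain the $p$ Ritz values of largest modulus, and apply $\ell\ge0$ sweeps of a fixed splitting iteration to the restart vector. Convergence means that the distance from $x_*$ to the Krylov subspace tends to zero. Assume that $\delta$ is small, that $n$ exceeds a fixed power of $m/\delta$, that $d\ge4$, and that $\ell=0$ or $m\ge2p$. Theorem \ref{thm:main} shows that the conditions
\[
p\gtrsim\delta^{-1}\log n,\qquad d+\ell\gtrsim\delta^{-2}\log n
\]
are necessary and sufficient for convergence on all Google matrices from all positive initial vectors. The constants depend only on the number of matrix-vector products in one sweep.

The second condition is the unexpected one. Since $O(\delta^{-1}\log n)$ power steps reduce the error by any fixed power of $n$, one would expect that many to compensate for nonnormality. In fact a further factor $\delta^{-1}$ is needed, and retaining more Ritz vectors does not remove it (Theorem \ref{thm:stag}). For general matrices and $\ell=0$, restart lengths of this quadratic order even allow failure on an open set of initial vectors (Theorem \ref{thm:open}).

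Section 2 recalls the algorithms and develops tools for building examples. Section 3 proves the sufficient condition and gives the three constructions. Section 4 derives the threshold for PageRank, and Section 5 concludes.

\section{Preliminaries}

Unmarked norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. A rational function is \emph{divisible} by a polynomial if it vanishes at each zero of that polynomial to at least the same order.

For $\kappa\ge1$, let $\mathcal A(\alpha,\kappa)$ be the set of square matrices $A$, of any order, that have vectors $x_*,y$ with $Ax_*=x_*$, $y^*A=y^*$ and $y^*x_*=1$, such that $\Pi=x_*y^*$ satisfies
\begin{equation}\label{class}
\|\Pi\|\le\kappa,\qquad\|A^i(I-\Pi)\|\le\kappa\alpha^i\quad(i\ge0).
\end{equation}
Since $\|Gx\|_1\le\alpha\|x\|_1$ whenever $e^\T x=0$, every Google matrix belongs to $\mathcal A(\alpha,2\sqrt n)$, with $y=e$.

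\subsection{The MIIO iteration for PageRank}

One MIIO sweep \cite[Algorithm 4]{MDF} first takes $m_1$ power steps, producing a vector $x$. It then takes inner steps
\[
y_{i+1}=\beta Py_i+(\alpha-\beta)Px+(1-\alpha)v,\qquad y_0=x,\qquad0<\beta<\alpha .
\]
We fix the number $k\ge1$ of inner steps. If $e^\T x=1$, then $y_{i+1}=bGy_i+(1-b)Gx$ with $b=\beta/\alpha$. Hence the sweep is multiplication by $\phi(G)$, where
\[
\phi(z)=z^{m_1}\Big((bz)^k+(1-b)z\sum_{i=0}^{k-1}(bz)^i\Big).
\]
More generally, a \emph{sweep} is any polynomial $\phi$ with nonnegative coefficients, $\phi(0)=0$ and $\phi(1)=1$. Its degree is denoted by $s$. This includes the power method $\phi(z)=z$ and the inner-outer iteration. When no sweeps are used, we put $\phi(z)=z$ and $s=1$.

\subsection{The thick restarted Arnoldi algorithm}

Suppose that $\K_m(A,x)=\operatorname{span}\{x,Ax,\dots,A^{m-1}x\}$ is not invariant. The Arnoldi process gives an orthonormal basis $V_m=[v_1,\dots,v_m]$ with
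\begin{equation}\label{arnoldi}
AV_m=V_mH_m+hv_{m+1}e_m^\T,\qquad0<h\le\|A\| .
\end{equation}
The characteristic polynomial $\chi$ of $H_m$ is called the Arnoldi polynomial. It is the only monic polynomial of degree $m$ with $\chi(A)x\perp\K_m(A,x)$, and $\chi(A)x$ is a nonzero multiple of $v_{m+1}$. Its zeros are the Ritz values. The Ritz vector for a zero $\vartheta$ is obtained by applying $\chi(z)/(z-\vartheta)$, evaluated at $A$, to $x$.

Write $\chi=gq$, where the monic polynomial $g$ has the $p$ retained zeros and $q$ has the $d=m-p$ discarded ones. A Schur form of $H_m$ gives an orthonormal basis $[U_1,U_2]$ of $\K_m(A,x)$ with $U_2^*AU_1=0$, such that $H_{11}=U_1^*AU_1$ and $H_{22}=U_2^*AU_2$ have characteristic polynomials $g$ and $q$. It is known \cite{Morgan,Sorensen} that
\begin{equation}\label{retained}
\ran U_1=\K_p(A,q(A)x),\qquad\ran[U_1,v_{m+1}]=\K_{p+1}(A,q(A)x).
\end{equation}
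A thick restart is therefore a restart from $q(A)x$, and the method can be stated as follows.

\medskip
\noindent\begin{tabularx}{\linewidth}{X}
\toprule
\textbf{Algorithm 1.} Thick restarted Arnoldi with $\ell\ge0$ sweeps per cycle\\
\midrule
Input: $A$, an initial vector $x_0$, integers $m>p\ge1$ and a sweep $\phi$. For $t=0,1,2,\dots$:\\
1. Run $m$ Arnoldi steps from $x_t$. If $\K_m(A,x_t)$ is invariant, stop.\\
2. Retain $p$ Ritz values of largest modulus. Let $q_t$ be the monic polynomial whose zeros are the other $d$ Ritz values.\\
3. Set $x_{t+1}=\phi(A)^\ell q_t(A)x_t$, with any normalization.\\
\bottomrule
\end{tabularx}
\medskip

The algorithm \emph{converges} if $\dist(x_*,\K_m(A,x_t))\to0$, or if it stops at a subspace containing $x_*$. If it does not converge, no way of extracting vectors from the Krylov subspaces can converge to $x_*$. Complex arithmetic is allowed, but all our examples stay real.

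For $\ell=0$ this is the usual thick restarted algorithm \cite[Algorithm 2]{MDF}. For $\ell>0$ it is a hybrid with a fixed schedule that smooths the whole retained subspace. The hybrids in \cite{MDF,WW} switch adaptively and pass on only the leading Ritz vector. We do not analyze their switching rules; see also Remark \ref{rem:source}.

\subsection{Prescribing the Ritz values}

We describe our examples by a scalar rational function. The first lemma identifies its zeros as Ritz values. The second turns the function into a matrix with controlled powers.

\begin{lemma}\label{lem:ritz}
Let $A$ and $w\ne0$ be real. Let $\chi$ be a real monic polynomial of degree $m$ with $\chi(A)$ invertible, and suppose that $\langle(zI-A)^{-1}w,w\rangle$ is divisible by $\chi$. Put $x=\chi(A)^{-1}w$. Then $w\perp\K_m(A,x)$, this subspace is not invariant, and $\chi$ is the Arnoldi polynomial of $x$.
\end{lemma}

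\begin{proof}
If $\deg a<m$, then $a/\chi$ is a linear combination of functions $(\vartheta-z)^{-k}$, where $\vartheta$ is a zero of $\chi$ of order at least $k$. The number $\langle(\vartheta I-A)^{-k}w,w\rangle$ is a multiple of the $(k-1)$st derivative of the given function at $\vartheta$, so it is zero. Thus $\langle a(A)x,w\rangle=0$. Since $w=\chi(A)x\ne0$, the other claims follow.
\end{proof}

\begin{lemma}\label{lem:real}
Let $F=N/\Omega=\sum_{i\ge0}\mu_iz^{-i-1}$, where $N$ and $\Omega$ are real polynomials and the zeros of $\Omega$ lie in $|z|<\rho\le1-8\delta$. Suppose that $\frac12\le\mu_0\le2$ and $|\mu_i|\le\Gamma\rho^i$, where $\Gamma\ge1$. Let $B$ be multiplication by $z$ on the algebra $\R[z]/(\Omega)$. This algebra has an inner product such that
\begin{gather}
\langle(zI-B)^{-1}1,1\rangle=F(z),\qquad\|B^i\|\le C(\Gamma/\delta)^{3/2}(1-7\delta)^i\quad(i\ge0),\label{real1}\\
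|\langle fg,1\rangle|\le\tfrac12\|f\|\,\|g\|\qquad\text{whenever }f,g\perp1.\label{real2}
\end{gather}
The norm is equivalent, with constants depending only on $\Gamma/\delta$, to a norm that does not depend on $N$.
\end{lemma}

\begin{proof}
The functional $L(f)=\frac1{2\pi\ii}\oint_{|z|=\rho}fF\,dz$ satisfies $L(z^i)=\mu_i$ and vanishes on the ideal $(\Omega)$. Put $\rho_1=1-7\delta$ and give $\R[z]$ the Euclidean norm $(\sum f_i^2\rho_1^{2i})^{1/2}$. Values and derivatives at the zeros of $\Omega$ are continuous for this norm, so $(\Omega)$ is closed. Let $\|\cdot\|_0$ be the quotient norm, which is again Euclidean. Then $\|1\|_0\le1$ and $\|Bf\|_0\le\rho_1\|f\|_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bil}
|L(fg)|\le\frac{\Gamma}{1-\rho^2/\rho_1^2}\|f\|_0\|g\|_0\le\frac\Gamma\delta\|f\|_0\|g\|_0 .
\end{equation}
Write $f^\circ=f-L(f)/\mu_0$ and define
\[
\langle f,g\rangle=\frac{L(f)L(g)}{\mu_0}+\frac{2\Gamma}\delta\langle f^\circ,g^\circ\rangle_0 .
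\]
Then $\langle f,1\rangle=L(f)$, which gives the identity in \eqref{real1}. From \eqref{bil} with $g=1$ we get $c\|f\|_0\le\|f\|\le C(\Gamma/\delta)^{3/2}\|f\|_0$, which gives the bound on $B^i$. If $f,g\perp1$, then $f^\circ=f$ and $g^\circ=g$, so \eqref{real2} is \eqref{bil}.
\end{proof}

The following inequality lets us put many zeros near 1 while keeping $\Gamma$ small. In all constructions we take $\delta\le10^{-5}$ and
\begin{equation}\label{scales}
\sigma=10^4\delta,\qquad\theta=1-\sigma,\qquad1-9\delta\le\rho\le1-8\delta .
\end{equation}

\begin{lemma}\label{lem:cheap}
If the list $\zeta_1,\dots,\zeta_k$ is closed under conjugation and $|\zeta_i-1|\le\sigma/10$, then
\[
\prod_{i=1}^k\Big|\frac{z-\zeta_i}{z-\theta}\Big|\le\exp(2k\sigma)\qquad\text{for }|z|=\rho .
\]
\end{lemma}

\begin{proof}
Put $u=\sigma/(z-\theta)$. The equation $|\theta+\sigma/u|=\rho$ gives
\[
\re u=\frac{\rho^2-\theta^2}{2\theta\sigma}|u|^2-\frac\sigma{2\theta}\ge0.9|u|^2-\sigma .
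\]
Each factor has the form $|1-\omega u|$ with $|\omega-1|\le0.1$. By the inequality of the arithmetic and geometric means,
\[
|1-\omega u|\,|1-\bar\omega u|\le1-2\re\omega\,\re u+|\omega|^2|u|^2\le1+2.2\sigma-(1.62-1.21)|u|^2\le1+3\sigma .
\]
The square of the product is therefore at most $(1+3\sigma)^k$.
\end{proof}

\subsection{Embedding a matrix in a Google matrix}

\begin{lemma}\label{lem:embed}
Let $\delta\le1/20$ and $\kappa\ge1$, and let $B\in\R^{k\times k}$ satisfy $\|B^i\|\le\kappa(1-7\delta)^i$ for all $i\ge0$. For every $n\ge(Ck\kappa/\delta)^3$ there are a Google matrix $G$ of order $n$, with $v=e/n$, and a matrix $Z\in\R^{n\times k}$ such that
\[
GZ=ZB,\qquad Z^\T Z=I,\qquad Z^\T x_*=Z^\T e=0,\qquad x_*\ge2\delta e/n .
\]
The same $G$ also has the form \eqref{google} for every probability vector $v\le2x_*$.
\end{lemma}

\begin{proof}
Put $B_1=B/(1-4\delta)$, so that $\|B_1^i\|\le\kappa(1-3\delta)^i$. Let $\nu\ge2$ be the least integer with $2\sqrt k\,\kappa(1-3\delta)^\nu\le1$, and let $W=\lceil4\nu\kappa^2\rceil$. By a Neumann series, the equation
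\begin{equation}\label{gram}
X+\frac1W\sum_{i=1}^{\nu-1}(B_1^i)^\T XB_1^i=I
\end{equation}
has a symmetric solution with $\|X-I\|\le1/3$. Put $S=X^{1/2}$, so that $\|S\|\|S^{-1}\|\le\sqrt2$.

Arrange coordinates in layers $0,\dots,\nu-1$. Layer 0 has one block of $k$ coordinates, and every other layer has $W$ such blocks. Let $Z_0x$ equal $Sx$ in layer 0 and $SB_1^ix/W$ in every block of layer $i\ge1$. By \eqref{gram}, $Z_0$ is an isometry.

Let $M$ move each block of layer $i\ge2$ to the corresponding block of layer $i-1$, add the blocks of layer 1 into layer 0, and map layer 0 to every block of layer $\nu-1$ by $SB_1^\nu S^{-1}/W$. Then $MZ_0=Z_0B_1$, and $\|M\|_1\le1$ by the choice of $\nu$.

We remove the signs by the usual doubling. Write $M=M_+-M_-$, with entrywise positive and negative parts, and pad with zeros to order $n$:
\[
P_0=\begin{pmatrix}M_+&M_-&0\\M_-&M_+&0\\0&0&0\end{pmatrix},\qquad
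Z=\frac1{\sqrt2}\begin{pmatrix}Z_0\\-Z_0\\0\end{pmatrix},\qquad
P_1=P_0+\frac en(e^\T-e^\T P_0).
\]
This is possible because $2k\nu W\le(Ck\kappa/\delta)^3$. The matrix $P_1$ is column stochastic and commutes with the exchange of the first two groups of coordinates. Also $P_1Z=ZB_1$.

Define $x_*$ by $(1-2\delta)x_*=(1-4\delta)P_1x_*+2\delta e/n$. It is a probability vector with $x_*\ge2\delta e/n$. By uniqueness it is invariant under the exchange, so $Z^\T x_*=0$. Finally, put
\[
G=(1-4\delta)P_1+2\delta(e/n+x_*)e^\T .
\]
Then $Gx_*=x_*$ and $GZ=ZB$. For $v=e/n$, and for every probability vector $v\le2x_*$, the matrix $P=(G-\delta ve^\T)/\alpha$ is column stochastic.
\end{proof}

Thus $[x_*/\|x_*\|,Z]$ is an isometry that intertwines $1\oplus B$ with $G$. It carries every run of Algorithm 1 on $1\oplus B$ to a run on $G$.

\section{Main Results}

\subsection{A sufficient condition for convergence}

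The matrix $H_m$ is a restriction of a rank-one perturbation of $A$. We apply Jensen's formula to the perturbation determinant, a classical way of counting eigenvalues \cite{GK}. For normal matrices, a bound on the number of outlying Ritz values goes back to Widom's work on orthogonal polynomials \cite{Widom}.

For $A\in\mathcal A(\alpha,\kappa)$, define
\[
E_t=\min\{\|u-x_*\|:\ u\in\K_m(A,x_t),\ y^*u=1\}.
\]

\begin{theorem}\label{thm:suff}
Let $\frac12\le\alpha<1$, $A\in\mathcal A(\alpha,\kappa)$, $y^*x_0\ne0$ and $M=40\kappa^2/\delta$. If $p\ge4\delta^{-1}\log M$, then all discarded Ritz values have modulus less than $1-\delta/2$, and
\begin{equation}\label{contract}
E_{t+1}\le M^{17/\delta}\alpha^{d+\ell}E_t .
\end{equation}
If also $d+\ell\ge34\delta^{-2}\log M$, then $E_{t+1}\le\alpha^{(d+\ell)/2}E_t$ and Algorithm 1 converges. In that case, unless the algorithm stops, the distance from $x_*$ to the retained Ritz subspace tends to zero, and so does the distance from 1 to the set of retained Ritz values.
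\end{theorem}

\begin{proof}
\emph{Step 1: outlying Ritz values.} For $|z|>\alpha$ and $z\ne1$, let
\[
R(z)=(zI-A)^{-1}=\frac\Pi{z-1}+\sum_{i\ge0}\frac{A^i(I-\Pi)}{z^{i+1}},\qquad\Delta(z)=1+hv_m^*R(z)v_{m+1}.
\]
Put $r_1=1-3\delta/4$ and $r_2=1-\delta/2$. By \eqref{class}, $h\le2\kappa$, while $\|R\|\le6\kappa/\delta$ on $|z|=r_1$ and $\|R\|\le4\kappa/\delta$ on $|z|=r_2$. From \eqref{arnoldi},
\begin{equation}\label{rankone}
V_m^*RV_m\,(zI-H_m)=I+hV_m^*Rv_{m+1}e_m^\T .
\end{equation}
Taking determinants gives $\det(V_m^*RV_m)\chi=\Delta$. The determinant has at most a simple pole at 1, because $\Pi$ has rank one.

Hence $\widetilde\Delta=(1-1/z)\Delta$ is analytic in $|z|>\alpha$ and vanishes at the Ritz values there, counted with multiplicity. Moreover, $\widetilde\Delta(\infty)=1$, and the maximum principle gives $|\widetilde\Delta|\le3(1+12\kappa^2/\delta)\le M$ for $|z|\ge r_1$. By Jensen's formula, the number of Ritz values of modulus at least $r_2$ is at most
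\[
\frac{\log M}{\log(r_2/r_1)}\le\frac{4\log M}\delta\le p .
\]
All of them are retained.

\emph{Step 2: the discarded block.} On $|z|=r_2$, \eqref{rankone} and the Sherman--Morrison formula give
\[
\|(zI-H_{22})^{-1}\|\le\|(zI-H_m)^{-1}\|\le\frac{\|R\|(1+2h\|R\|)}{|\Delta|}\le\frac{M^2}{|\widetilde\Delta|}.
\]
On this circle $\log(M^2/|\widetilde\Delta|)$ is nonnegative, and its mean is at most $2\log M$. By Step 1, the function $\log\|z(zI-H_{22})^{-1}\|$ is subharmonic on $|z|\ge r_2$, including infinity. The Poisson kernel of this region at $z=1$ is at most $(1+r_2)/(1-r_2)\le4/\delta$. Therefore
\[
S:=\|(I-H_{22})^{-1}\|\le M^{8/\delta}.
\]

\emph{Step 3: the restart.} Let $u=U_1u_1+U_2u_2$ attain $E_t$. We have $\|A-I\|\le2\kappa$ and $U_2^*(A-I)(u-x_*)=(H_{22}-I)u_2$. Hence $\|u_2\|\le2\kappa SE_t$. Put
\[
u'=u+(A-I)U_2(I-H_{22})^{-1}u_2 .
\]
Then $u'\in\K_{m+1}(A,x_t)$ and $U_2^*u'=0$, so $u'\in\K_{p+1}(A,q_t(A)x_t)$ by \eqref{retained}. Also $y^*u'=1$ and $\|u'-x_*\|\le(1+4\kappa^2S^2)E_t$. The vector $\phi(A)^\ell A^{d-1}u'$ is admissible for $E_{t+1}$, so
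\[
E_{t+1}\le\kappa\,\phi(\alpha)^\ell\alpha^{d-1}(1+4\kappa^2S^2)E_t\le10\kappa^3M^{16/\delta}\alpha^{d+\ell}E_t .
\]
This proves \eqref{contract}, and the stated rate follows from $\alpha\le\exp(-\delta)$.

An invariant subspace that contains $u$ also contains $\Pi u=x_*$. If the algorithm does not stop and $E_t\to0$, then $U_1u_1\to x_*$ and $(H_{11}-I)u_1\to0$. As $H_{11}$ is bounded, $\det(H_{11}-I)\to0$.
\end{proof}

\begin{remark}
Unlike \cite[Theorem 4]{MDF}, this estimate covers the restart, so it can be iterated. It needs no eigenvector basis. We do not claim that the Ritz vector of the largest Ritz value converges, since that value may be spurious. The factor $M^{17/\delta}$ looks wasteful, but Section \ref{sec:stag} shows that its exponent has the right order.
\end{remark}

\subsection{Failure when too few Ritz values are retained}

The mechanism in the next theorem, an exact shift at the wanted eigenvalue, is due to Embree \cite{Embree}. What we add is the size of a Google matrix that realizes it.

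\begin{theorem}\label{thm:few}
Let $\delta\le10^{-5}$, $m>p\ge1$ and $n\ge(m/\delta)^C\exp(Cp\delta)$. There are a Google matrix of order $n$, with $v=e/n$, and a positive vector $x_0$ such that $\K_m(G,x_t)\perp x_*$ for all $t\ge1$. This holds for all $\phi$ and $\ell$, and for every rule for selecting $p$ Ritz values.
\end{theorem}

\begin{proof}
Take $\rho=1-8\delta$ and
\[
\chi(z)=(z-1)^{p+1}z^{d-1},\qquad\Omega(z)=(z-\theta)^{p+1}(z^d-4^{-d}),\qquad F=\chi/\Omega .
\]
By Lemma \ref{lem:cheap}, $|F|\le\Gamma:=4\exp(2(p+1)\sigma)$ on $|z|=\rho$. Also $\mu_0=1$, so Lemma \ref{lem:real} applies and gives an operator $B$ of order $m+1$.

Let $A=1\oplus B$ and $x_0=(1,\eps\chi(B)^{-1}1)$, where $\eps>0$. Since $\chi(1)=0$, we have $\chi(A)x_0=(0,\eps1)$. By Lemma \ref{lem:ritz}, this nonzero vector is orthogonal to $\K_m(A,x_0)$. Hence $\chi$ is the Arnoldi polynomial of $x_0$. At least one copy of the Ritz value 1 is discarded, so the first coordinate of every later vector is zero. Now apply Lemma \ref{lem:embed}. The image of $x_0$ is positive for small $\eps$.
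\end{proof}

\subsection{Stagnation below the quadratic threshold}\label{sec:stag}

When $p$ is large, Theorem \ref{thm:suff} keeps all shifts away from 1, and a different mechanism is needed. We arrange that one whole cycle, $Q(A)=\phi(A)^\ell q(A)$, is a multiple of an orthogonal matrix. Since this matrix commutes with $A$, every cycle then repeats the first. The construction is related to the two-periodic behavior of restarted gradient methods studied by Akaike \cite{Akaike} and Forsythe \cite{Forsythe}.

The square arises as follows. About $(d+\ell)\delta$ shifts placed at $\theta$ cancel the advantage that the eigenvalue 1 gains in a cycle. By Lemma \ref{lem:cheap}, each of them costs only a factor $1+O(\delta)$ in nonnormality. The total cost is $\exp(O((d+\ell)\delta^2))$, and a Google matrix can afford a power of $n$. The next lemma makes this precise.

\begin{lemma}\label{lem:key}
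There is an absolute constant $c_0>0$ with the following property. Let $d\ge4$ and $D=s(d+\ell)\le c_0d/\delta$. Then there are a radius $\rho$ as in \eqref{scales}, a monic polynomial $q$ of degree $d$ with zeros in $[\frac12,\theta]$, and real rational functions
\[
F_\pm=N_\pm/\Omega_\pm=\sum_{i\ge0}\mu_i^\pm z^{-i-1},
\]
such that the following hold with $Q=\phi^\ell q$ and $\gamma=Q(1)$.
\begin{enumerate}
\item[(i)] $\Omega_\pm$ divides $Q\mp\gamma$ and has its zeros in $|z|<\rho$. Moreover, $d+3\le\deg(\Omega_+\Omega_-)\le2d$.
\item[(ii)] $|\mu_0^\pm-1|\le\frac14$ and $|\mu_i^\pm|\le Cd\delta^{-1}\exp(CD\delta^2)\rho^i$.
\item[(iii)] $F_0=F_++F_-$ is divisible by $q$ and has a zero of order exactly two at 1.
\item[(iv)] Infinitely many nonreal $\xi$ satisfy $|Q(\xi)|=\gamma$, $|\xi|<\rho$ and $|\xi-1|<\sigma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eps_0$ be a sufficiently small absolute constant, and put $c_0=10^{-4}\eps_0^2$. Constants in $O(\cdot)$ do not depend on $\eps_0$. Define
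\[
r=\eps_0d/D,\qquad j=\max\{4,\lceil\sigma D/\eps_0^2\rceil\},\qquad q(z)=(z-1+r)^{d-j}(z-\theta)^j .
\]
The hypotheses give
\begin{equation}\label{params}
4\le j\le d,\qquad\sigma\le\eps_0r,\qquad sr\le\eps_0,\qquad s\ell r\le\eps_0d,\qquad\sigma d/r\le\eps_0j .
\end{equation}
We factor
\[
\frac{Q(z)}\gamma=\Big(\frac{z-\theta}\sigma\Big)^jQ_0(z),\qquad Q_0(z)=\phi(z)^\ell\Big(\frac{z-1+r}r\Big)^{d-j}.
\]
For $|z-1|\le200r\le1/(4s)$ we have $|\phi-1|<0.29$ and $|\phi'|<1.29s$. Thus $\phi$ has no zeros there, and
\begin{equation}\label{phi}
|\phi'/\phi|\le2s,\qquad\log\phi(z)=\phi'(1)(z-1)+O(s^2|z-1|^2),\qquad0<\phi'(1)\le s .
\end{equation}

\emph{Step 1: the roots of $Q=\pm\gamma$ near 1.} Let $\mathcal D=\{|z-1|<100r\}$. By \eqref{params} and \eqref{phi},
\begin{equation}\label{annulus}
|Q|/\gamma\ge\exp(-400\eps_0d)\,99^d\ge50^d\qquad\text{for }100r\le|z-1|\le200r .
\end{equation}
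By Rouch\'e's theorem, each of $Q\mp\gamma$ has exactly $d$ zeros in $\mathcal D$.

On the small disc $|z-\theta|\le2\sigma$ we have $|Q_0'/Q_0|\le4d/r\le4\eps_0j/\sigma$. There we can write $Q/\gamma=\psi^j$, where
\[
\psi(z)=\frac{z-\theta}\sigma Q_0(z)^{1/j},\qquad\psi(1)=1,\qquad\sigma\psi'=1+O(\eps_0).
\]
In particular, $|\psi(z)-\psi(z')|\ge|z-z'|/(2\sigma)$ on this disc. For each real $\varphi$, Rouch\'e's theorem gives a unique point $z_\varphi$ in it with $\psi(z_\varphi)=\exp(\ii\varphi)$. This point satisfies
\begin{equation}\label{oval}
z_\varphi=\theta+\sigma\exp(\ii\varphi)+O(\eps_0\sigma),\qquad|z_\varphi|=1-\sigma(1-\cos\varphi)+O(\eps_0\sigma).
\end{equation}
The points with $\frac14\le\varphi\le\frac13$ prove (iv), for any $\rho$ as in \eqref{scales}.

\emph{Step 2: few roots lie outside $|z|=\rho$.} Let $z\in\overline{\mathcal D}$ with $|z|\ge1-9\delta$, and put $Y=|z-1|^2/r^2\le10^4$. Then $\re(z-1)\ge-\sigma-|z-1|^2/2$. By \eqref{params} and \eqref{phi},
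\[
\ell\log|\phi(z)|\ge-\eps_0^2j-O(\eps_0^2dY),\qquad
\frac{|z-1+r|^2}{r^2}\ge\Big(1-\frac{2\sigma}r\Big)\Big(1+\frac Y2\Big).
\]
Writing $d=j+(d-j)$ in the first estimate, we obtain
\[
\log|Q_0(z)|\ge-O(\eps_0j)+(d-j)\Big(\tfrac12\log(1+Y/2)-O(\eps_0^2Y)\Big)\ge-O(\eps_0j).
\]
Consequently,
\begin{equation}\label{outside}
|Q(z)|\ge2\gamma\qquad\text{if }z\in\overline{\mathcal D},\quad|z|\ge1-9\delta,\quad|z-\theta|\ge2\sigma .
\end{equation}
The zeros of $Q^2-\gamma^2$ in the small disc are the $2j$ simple zeros $z_{k\pi/j}$, $-j<k\le j$. Choose $\rho\in[1-9\delta,1-8\delta]$ at distance at least $\delta/(5j)$ from all their moduli.

Call a zero of $Q^2-\gamma^2$ in $\mathcal D$ \emph{bad} if its modulus exceeds $\rho$. By \eqref{outside} and \eqref{oval}, every bad zero is a point $z_{k\pi/j}$ with $1-\cos(k\pi/j)\le10^{-3}$, so $|k\pi/j|\le1/20$. Hence the bad zeros lie within $\sigma/10$ of 1. They include 1 and are closed under conjugation. Their number $b$ is at most $1+j/30$, so $b\le j-3$.

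Let $\Omega_\pm$ be the monic polynomial whose zeros are the remaining zeros of $Q\mp\gamma$ in $\mathcal D$. Then (i) holds. We also record that
\begin{equation}\label{quot}
\Big|\frac Q{Q\mp\gamma}\Big|=O(j)\qquad\text{on }\overline{\mathcal D}\cap\{|z|=\rho\}.
\end{equation}
Outside the small disc this follows from \eqref{outside}. Inside it, the quotient equals $j^{-1}\sum_{\omega^j=\pm1}\psi/(\psi-\omega)$, where $|\psi|\le3$ and $|\psi-\omega|\ge\delta/(10j\sigma)$.

\emph{Step 3: the functions $F_\pm$.} Put
\[
f(z)=\frac{(z-1)^2(z-1+\sigma/20)^{j-3-b}\prod_{\zeta\text{ bad}}(z-\zeta)}{(z-\theta)^j}.
\]
Then $f(z)\sim1/z$ at infinity, and $fQ$ is a polynomial. By Lemma \ref{lem:cheap},
\begin{equation}\label{fbound}
|f|\le2\sigma^{-1}\exp(2j\sigma)\qquad\text{on }|z|=\rho .
\end{equation}
On the annulus in \eqref{annulus}, take the Laurent decomposition $\log(1-\gamma^2/Q^2)=\eta+\eta_\infty$. Here $\eta$ is analytic in $|z-1|<200r$ and real on the real axis, while $\eta_\infty$ is analytic outside $\mathcal D$ and vanishes at infinity. Cauchy's formula gives $|\eta|\le4\cdot50^{-2d}$ on $\overline{\mathcal D}$. Define
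\[
f_\pm=f\exp(\eta)\frac Q{Q\mp\gamma},
\]
and let $F_\pm$ be the sum of the principal parts of $f_\pm$ in $\mathcal D$. The bad zeros are cancelled by $f$, so $F_\pm=N_\pm/\Omega_\pm$ with real $N_\pm$.

On the annulus, $f_++f_-=2f\exp(-\eta_\infty)$. This sum therefore continues analytically to the exterior of $\mathcal D$ and vanishes at infinity. By Liouville's theorem it equals $F_0$. Thus
\[
F_0=\frac{2(fQ)\,Q\exp(\eta)}{Q^2-\gamma^2}\qquad\text{in }\mathcal D .
\]
This function is divisible by $q$. At 1, the function $f$ has a triple zero and $Q^2-\gamma^2$ has a simple zero. This proves (iii).

\emph{Step 4: the coefficients.} On $\partial\mathcal D$ we have $|f|\le2^{j-1}/(99r)$ and $|f_\pm/f-1|\le2\cdot50^{-d}$. Hence $|f_\pm-f|\le25^{-d}/(99r)$ there, and integration over $\partial\mathcal D$ gives $|\mu_0^\pm-1|\le\frac14$.

The lens $\mathcal D'=\mathcal D\cap\{|z|<\rho\}$ contains all poles of $f$ and $F_\pm$. Therefore
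\[
\mu_i^\pm=\frac1{2\pi\ii}\oint_{\partial\mathcal D'}z^i(f_\pm-f)\,dz+\frac1{2\pi\ii}\oint_{|z|=\rho}z^if\,dz .
\]
The part of $\partial\mathcal D'$ on $\partial\mathcal D$ contributes at most $\rho^i$. By \eqref{quot} and \eqref{fbound}, the remaining integrals contribute $O(j\sigma^{-1}\exp(2j\sigma)\rho^i)$. Since $j\sigma\le4\sigma+\sigma^2D/\eps_0^2$, this proves (ii).
\end{proof}

\begin{theorem}\label{thm:stag}
Let $p\ge2$, $d\ge4$ and $D=s(d+\ell)$. Suppose that
\[
D\le c_0d/\delta,\qquad n\ge(m/\delta)^C\exp(CD\delta^2).
\]
For every $\tau>0$ there are a Google matrix of order $n$, with $v=e/n$, and a positive probability vector $x_0$ with $\|x_0-x_*\|\le\tau$, such that Algorithm 1 produces the same Hessenberg matrix in every cycle and:
\begin{enumerate}
\item[(a)] $\dist(x_*,\K_m(G,x_t))$ is positive and independent of $t$;
\item[(b)] every Ritz vector $u$ of every cycle satisfies $|u^*x_*|\le\tau\|u\|\|x_*\|$;
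\item[(c)] a unit Ritz vector for a Ritz value of largest modulus has residual norm at least $\delta/(2\sqrt n)$.
\end{enumerate}
If $p$ is even, there are also a Google matrix of order $n$ and a real vector $x_0$, not necessarily positive, with $e^\T x_0=1$, such that the inequality in (b) holds for all $u\in\K_m(G,x_t)$ and all $t$.

These statements remain true if one retains the Ritz values of largest real part, or those nearest to 1.
\end{theorem}

\begin{proof}
Use Lemma \ref{lem:key} and write $\Omega=\Omega_+\Omega_-$. The polynomials $\Omega_+$, $\Omega_-$ and $(z-1)^2q$ are pairwise coprime.

\emph{Step 1: the retained Ritz values.} From (iv), choose a set $\Xi$ of $\lfloor p/2\rfloor-1$ conjugate pairs that avoids the zeros of $\Omega$ and $F_0$. By Hermite interpolation there are real polynomials $N_1,N_2$ of degree less than $d+2$ such that
\[
F_1=\frac{N_1}\Omega+\sum_{\xi\in\Xi}\frac1{z-\xi},\qquad F_2=\frac{N_2}\Omega+\frac1{z-1}
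\]
are divisible by $(z-1)^2q$ and by $q$, respectively. Put
\[
F=F_0+aF_1+\eps^6F_2 .
\]
We first fix a small $a>0$, and then let $\eps>0$ tend to zero.

Apply Rouch\'e's theorem to $(z-\xi)(F_0+aF_1)$. For small $a$, the function $F_0+aF_1$ has a simple zero near each $\xi\in\Xi$. These zeros avoid $\Xi$ and the zeros of $\Omega$, and they lie in $|z|<\rho$, $|z-1|<\sigma/2$. The zero at 1 still has order exactly two.

For small $\eps$ the simple zeros persist. Near 1, the equation $F=0$ has the form
\[
a'(z-1)^3(1+O(z-1))+\eps^6(1+O(z-1))=0,\qquad a'\in\R\setminus\{0\}.
\]
It has three solutions near 1, at distance of exact order $\eps^2$. One is real and two are conjugate.

Let $g$ be the monic polynomial whose zeros are the zeros near $\Xi$, this conjugate pair and, if $p$ is odd, the real solution. Then $g$ is real and has degree $p$, and $F$ is divisible by $\chi=gq$. The zeros of $g$ lie within $\sigma/2$ of 1, and those of $q$ lie in $[\frac12,1-\sigma]$. So each of the three selection rules retains $g$ and discards $q$.

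\emph{Step 2: the matrix.} By partial fractions,
\[
F=\frac{\eps^6}{z-1}+\frac{\widetilde N_+}{\Omega_+}+\frac{\widetilde N_-}{\Omega_-}+\sum_{\xi\in\Xi}\frac a{z-\xi}.
\]
For small $a$ and $\eps$, the $i$th coefficient of $\widetilde N_\pm/\Omega_\pm$ differs from $\mu_i^\pm$ by at most $\rho^i/4$, for all $i$. Lemma \ref{lem:real} turns these two functions into operators $B_\pm$. For each pair in $\Xi$, let $B_\xi$ be multiplication by $\xi$ on $\mathbb C=\R^2$. Form the orthogonal sums
\[
B=B_+\oplus B_-\oplus\bigoplus B_\xi,\qquad A=1\oplus B,\qquad w=(\eps^3,w'),\qquad w'=(1,1,\sqrt{2a},\dots,\sqrt{2a}).
\]
Then $\langle(zI-A)^{-1}w,w\rangle=F(z)$. The order of $B$ is at most $2m$, and
\begin{equation}\label{power}
\|B^i\|\le(d/\delta)^C\exp(CD\delta^2)(1-7\delta)^i .
\end{equation}
The linear map $B$ does not depend on $\eps$. The inner product does, but the norms are uniformly equivalent.

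\emph{Step 3: exact repetition.} By Lemma \ref{lem:ritz}, the Arnoldi polynomial of $x_0=\chi(A)^{-1}w$ is $\chi$. Hence $x_1$ is a multiple of $Ux_0$, where $U=Q(A)/\gamma$.

By (i) and (iv), $U$ acts on the summands of $A$ as $1$, $I$, $-I$ and rotations. Thus $U$ is orthogonal, commutes with $A$ and fixes the dominant eigenvector $(1,0)$. By induction, $x_t=U^tx_0$ up to scaling, and cycle $t$ is the image of cycle 0 under $U^t$. Since $w\perp\K_m(A,x_0)$, the distance from $(1,0)$ to this subspace is at least $\eps^3/\|w\|$. This proves (a) for $A$.

\emph{Step 4: passage to a Google matrix.} Apply Lemma \ref{lem:embed}, which is allowed by \eqref{power} and the hypothesis on $n$. As $\eps\to0$, the number $|\chi(1)|$ has exact order $\eps^4$ or $\eps^6$. So the first coordinate $\eps^3/\chi(1)$ of $x_0$ tends to infinity in modulus, while $\chi(B)^{-1}w'$ stays bounded. After normalization, the image of $x_0$ is $x_*+o(1)$. It is positive because $x_*\ge2\delta e/n$.

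The Ritz vector for $\vartheta$ is $(A-\vartheta I)^{-1}w$. Its first coordinate is $\eps^3/(1-\vartheta)=O(\eps)$, and the rest has norm at least $\|w'\|/(\|B\|+2)$. This proves (b).

A Ritz value $\vartheta$ of largest modulus is $1+o(1)$. The component $u'$ of its unit Ritz vector $u$ in the complex span of $Z$ has norm $1-o(1)$, and $e^\T u'=0$. Hence
\[
\|(G-\vartheta I)u\|\ge\frac{\|(G-I)u'\|_1}{\sqrt n}-o(1)\ge\frac\delta{\sqrt n}-o(1),
\]
which proves (c).

For the additional statement, take $p/2$ pairs in $\Xi$ and let $g$ have only the zeros near $\Xi$. The first coordinate of $x_0$ is then nonzero and $O(\eps^3)$. The rest converges to a vector whose first $m$ Krylov vectors are independent, by Lemma \ref{lem:ritz} with $\eps=0$. So the angle between $(1,0)$ and $\K_m(A,x_0)$ tends to a right angle. Step 3 and Lemma \ref{lem:embed} apply as before.
\end{proof}

\begin{remark}\label{rem:source}
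In the first example $x_0\le2x_*$ for small $\eps$. By Lemma \ref{lem:embed}, it is therefore also a personalized PageRank problem started from its own teleportation vector.

The distance in (a) is small. It must be at most $2\alpha^{m-1}$, because $G^{m-1}x_0\in\K_m(G,x_0)$. Parts (b) and (c) show that the Ritz vectors are nevertheless useless, and that the residual test on the leading Ritz pair is never passed with a tolerance below $\delta/(2\sqrt n)$.

The case $\ell=0$ also bears on the hybrids in \cite{MDF,WW}. Their Arnoldi stage can receive a vector arbitrarily close to $x_*$ and, after any number of cycles, hand back one that is almost orthogonal to it.
\end{remark}

\subsection{Convergence to wrong eigenvalues from an open set}

The initial vectors in Theorem \ref{thm:stag} are special. We now show that in the class $\mathcal A(\alpha,\kappa)$ the quadratic threshold cannot be lowered by excluding a null set of initial vectors. The reason is that \eqref{real2} makes the periodic orbits attracting.

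\begin{theorem}\label{thm:open}
Let $\ell=0$, $\delta\le c_0$, $\kappa\ge\delta^{-C}$, $p\ge1$ and $4\le d\le c\,\delta^{-2}\log\kappa$. There are a real matrix $A\in\mathcal A(\alpha,\kappa)$ of order at most $p+2d+1$ and a nonempty open set of real initial vectors on which Algorithm 1 behaves as follows. The retained Ritz pairs converge to $p$ eigenpairs with negative eigenvalues, and the angle between $x_*$ and $\K_m(A,x_t)$ tends to a right angle.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:key} with $Q=q$, and apply Lemma \ref{lem:real} to $F_\pm$. Identify the orthogonal sum of the two algebras with $\mathcal H=\R[z]/(\Omega)$, where $\Omega=\Omega_+\Omega_-$. Let $B$ be multiplication by $z$ on $\mathcal H$.

The element $J=q/\gamma$ equals $\pm1$ on the two summands. Multiplication by $J$ is thus a self-adjoint isometry, and $J^2=1$. Let $\mathcal P$ be the space of real polynomials of degree less than $d$. Since $J=\gamma/q$ in $\mathcal H$, Lemma \ref{lem:ritz} gives $J\mathcal P\perp1$. Equivalently, $q$ is the Arnoldi polynomial of degree $d$ of the vector 1.

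Choose distinct $\xi_1,\dots,\xi_p\in(-\rho,-\theta)$ that are not zeros of $\Omega$, and put
\[
A'=\alpha\oplus\operatorname{diag}(\xi_1,\dots,\xi_p)\oplus B,\qquad A=A'/\alpha .
\]
The bound \eqref{power} holds with $D=d$. Under our hypotheses its constant is at most $\kappa$, so $A\in\mathcal A(\alpha,\kappa)$. Scaling does not affect the algorithm, and we work with $A'$. From the location of the zeros of $q$,
\begin{equation}\label{mult}
0<q(\alpha)<\gamma<|q(\xi_i)| .
\end{equation}

\emph{Step 1: coordinates.} Let $g_0=\prod_i(z-\xi_i)$. For $x=(y_0,y_1,\dots,y_p,f)$, put
\[
u=g_0f,\qquad\tau_0=y_0^2,\qquad\tau_i=y_i^{-2}\quad(1\le i\le p),
\]
and scale $x$ so that $\|u\|=\|1\|$. The Arnoldi polynomial $\chi$ of $x$ and auxiliary numbers $\nu_i$ solve the linear system
\[
\langle\chi f,af\rangle+\tau_0\chi(\alpha)a(\alpha)+\sum_i\nu_ia(\xi_i)=0\quad(\deg a<m),\qquad\chi(\xi_i)=\tau_i\nu_i .
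\]
This system is nonsingular at $(u,\tau)=(1,0)$. Indeed, a solution of the homogeneous system has $\chi=g_0k$ with $k\in\mathcal P$. Taking $a=\chi$ gives $\|k\|=0$. Since $\deg\Omega>d$, we get $k=0$, and then $\nu=0$.

Hence $\chi$ extends analytically to a neighborhood of $(1,0)$, and it equals $g_0q$ at that point. The zeros of $g_0$ have larger modulus than those of $q$, so the discarded factor $q_{u,\tau}$ is analytic too. For $\tau=0$, the retained factor is $g_0$, and $q_{u,0}$ is the Arnoldi polynomial of degree $d$ of $u$.

Multiplying the component $f$ by $J$ is an isometry that commutes with $A'$, so we may do this after every cycle. With $\gamma'=\|q_{u,\tau}u\|/\|u\|$, one cycle becomes the analytic map
\[
T:\qquad u\mapsto\frac{Jq_{u,\tau}u}{\gamma'},\qquad
\tau_0\mapsto\frac{q_{u,\tau}(\alpha)^2}{\gamma'^2}\tau_0,\qquad
\tau_i\mapsto\frac{\gamma'^2}{q_{u,\tau}(\xi_i)^2}\tau_i .
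\]
It fixes $(1,0)$.

\emph{Step 2: a set of periodic points.} Near $(1,0)$, let $\mathcal M$ be the set on which $\tau=0$ and $q_{u,0}-q$ is constant. Suppose that $q_{u,0}=q-b\gamma$. Then the image of $u$ is proportional to $u'=(1-bJ)u$. For $a\in\mathcal P$,
\[
\langle au',(J+b)u'\rangle=(1-b^2)\langle au,(J-b)u\rangle=0 .
\]
Hence $q_{u',0}=q+b\gamma$. Since $(1+bJ)(1-bJ)=1-b^2$, the map $T$ preserves $\mathcal M$ locally and $T^2$ is the identity on it.

\emph{Step 3: transverse contraction.} The space $\mathcal S=\{k\in J\mathcal P:k\perp J\}$ has dimension $d-1$. Its elements are orthogonal to both 1 and $J$, hence to the unit of each summand of $\mathcal H$. So \eqref{real2} holds on $\mathcal S$.

Keep $\tau=0$ and perturb $u=1$ in a direction $k\in\mathcal S$. Let $\gamma h\in\mathcal P$ be the first variation of $q_{u,0}$. The image of $k$ under $dT$ is $k'=k+Jh$. Differentiating the equation $\langle Jau,Jq_{u,0}u\rangle=0$ gives
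\[
\langle Ja,k'\rangle=-\langle Jak,1\rangle\qquad(a\in\mathcal P).
\]
The choice $a=1$ shows that $k'\in\mathcal S$. The choice $Ja=k'$ and \eqref{real2} then show that $\|k'\|\le\frac12\|k\|$.

If $h$ is constant, then $k'-k\in\mathcal S\cap\R J=\{0\}$, and so $k=0$. Thus the $d-1$ equations that define $\mathcal M$ within $\{\tau=0\}$ have a derivative that is invertible on $\mathcal S$. It follows that $\mathcal M$ is a manifold and that $\mathcal S$ complements its tangent space within $\{\tau=0\}$.

The map induced by $dT$ modulo the tangent space of $\mathcal M$ is block triangular. Its diagonal blocks are $dT|_{\mathcal S}$ and the multipliers of $\tau_0,\dots,\tau_p$. By \eqref{mult}, its spectral radius is less than one.

\emph{Step 4: the open set.} Take local coordinates $(X,Y)$ with $\mathcal M=\{Y=0\}$. By Steps 2 and 3, in a suitable norm and a small neighborhood of $(1,0)$,
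\[
\|Y\circ T\|\le\lambda\|Y\|\quad\text{for some }\lambda<1,\qquad\|T^2(X,Y)-(X,Y)\|=O(\|Y\|).
\]
Summing a geometric series shows that every orbit that starts close enough to $(1,0)$ stays in the neighborhood and satisfies $\tau\to0$. The corresponding vectors $x$ with all $y_i\ne0$ form a nonempty open set.

Along such an orbit the retained factor tends to $g_0$. In the Ritz vector belonging to the zero near $\xi_i$, coordinate $i$ has exact order $|y_i|\to\infty$. The other coordinates stay bounded, because $\chi(\xi_k)y_k=\nu_k/y_k$. So the normalized Ritz vector converges, up to sign, to the eigenvector for $\xi_i$.

Finally, for $\deg a<m$, the norm $\|a(A')x\|$ is at least a fixed multiple of the coefficient norm of $a$, since it controls $\|af\|$ and all $|a(\xi_i)|$. The dominant coordinate of $a(A')x$ is $a(\alpha)y_0$, and $y_0\to0$. This proves the statement about the angle.
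\end{proof}

\begin{remark}
On this open set all $p$ retained residuals tend to zero, so the usual stopping test accepts the wrong answer at every tolerance. By Theorem \ref{thm:suff}, for large $p$ the range of $d$ cannot be enlarged by more than a constant factor.
\end{remark}

\section{The Threshold for PageRank}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\delta\le c$, $n\ge(m/\delta)^C$ and $d=m-p\ge4$. Let $\phi$ be a sweep of degree $s$, and suppose that $\ell=0$ or $m\ge2p$.
\begin{enumerate}
\item[(a)] If
\[
p\ge\frac{8\log n}\delta\qquad\text{and}\qquad d+\ell\ge\frac{68\log n}{\delta^2},
\]
then Algorithm 1 converges for every Google matrix of order $n$ with damping factor $\alpha$ and every $x_0$ with $e^\T x_0\ne0$. Moreover, $E_{t+1}\le\alpha^{(d+\ell)/2}E_t$.
\item[(b)] If
\[
p\le\frac{c\log n}\delta\qquad\text{or}\qquad d+\ell\le\frac{c\log n}{s\,\delta^2},
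\]
then it fails to converge for some such Google matrix, with $v=e/n$, and some positive $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use Theorem \ref{thm:suff} with $\kappa=2\sqrt n$. Then $M=160n/\delta\le n^2$.

For (b), choose $C$ so large that the powers of $m/\delta$ in Theorems \ref{thm:few} and \ref{thm:stag} are at most $\sqrt n$. Theorem \ref{thm:few} then applies whenever $p\le c_1\delta^{-1}\log n$, for an absolute constant $c_1>0$. We take $c\le c_1$.

It remains to consider $p>c_1\delta^{-1}\log n$ and $D=s(d+\ell)\le c\,\delta^{-2}\log n$. For small $c$ we have $p\ge2$, and the exponential factor in Theorem \ref{thm:stag} is at most $\sqrt n$. If $\ell=0$, then $D=d\le c_0d/\delta$. If $d\ge p$, then $D\le(c/c_1)d/\delta\le c_0d/\delta$. In both cases Theorem \ref{thm:stag} applies.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{thm:main}, any parameters that guarantee convergence require more than $c\,s^{-1}\delta^{-2}\log n$ matrix-vector products per cycle. With the products of one such cycle, the power method already reaches the error $2n^{-c/(s\delta)}$. For a fixed sweep length $s$, no choice of the splitting parameters changes this. The speed that short cycles achieve in practice must therefore come from properties of the particular matrices and initial vectors.
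\end{remark}

\begin{remark}
For $4\le d<p$ and $\ell>0$, our bounds leave at most a logarithmic gap. Keep the assumptions on $\delta$ and $n$, and let $p\ge8\delta^{-1}\log n$. By Theorem \ref{thm:stag}, convergence on all Google matrices requires
\[
s(d+\ell)>c\min\{d/\delta,\ \delta^{-2}\log n\}.
\]
Conversely, Theorem \ref{thm:suff} gives $|q_t(1)|\ge(\delta/2)^d$ and $\|q_t(G)\|_1\le2^d$. With the normalization $e^\T x_t=1$, this yields
\[
\|x_{t+1}-x_*\|_1\le(4/\delta)^d\alpha^\ell\|x_t-x_*\|_1 .
\]
So either $\ell>d\,\delta^{-1}\log(4/\delta)$ or $d+\ell\ge68\delta^{-2}\log n$ suffices.
\end{remark}

\section{Conclusions}

Under the hypotheses of Theorem \ref{thm:main}, the thick restarted Arnoldi algorithm converges on all PageRank problems exactly when it retains on the order of $\log n/(1-\alpha)$ Ritz values or more, and uses on the order of $\log n/(1-\alpha)^2$ shifts and sweeps per cycle or more. The second requirement comes from a failure in which all shifts stay away from the wanted eigenvalue and together cancel the progress of the cycle.

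These are worst-case results in exact arithmetic, and we report no numerical experiments. The constants in the lower bounds have not been optimized, and they give no information about a particular web graph at $\alpha=0.99$. Our Google matrices are weighted, and their failing initial vectors differ from $e/n$. We have proved failure on an open set only for the larger class $\mathcal A(\alpha,\kappa)$. It remains open whether the quadratic threshold also holds for unweighted graphs with the uniform initial vector, and how adaptive switching affects it.

\begin{thebibliography}{99}

\bibitem{Page} L. Page, S. Brin, R. Motwani, T. Winograd, The PageRank citation ranking: bringing order to the web, Technical report, Stanford InfoLab (1999).

\bibitem{Gleich} D. F. Gleich, A. P. Gray, C. Greif, T. Lau, An inner-outer iteration for computing PageRank, SIAM J. Sci. Comput. 32 (2010).

\bibitem{GG} G. H. Golub, C. Greif, An Arnoldi-type algorithm for computing page rank, BIT 46 (2006).

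\bibitem{WW} G. Wu, Y. Wei, A Power--Arnoldi algorithm for computing PageRank, Numer. Linear Algebra Appl. 14 (2007).

\bibitem{Morgan} R. B. Morgan, On restarting the Arnoldi method for large nonsymmetric eigenvalue problems, Math. Comp. 65 (1996).

\bibitem{Sorensen} D. C. Sorensen, Implicit application of polynomial filters in a $k$-step Arnoldi method, SIAM J. Matrix Anal. Appl. 13 (1992).

\bibitem{GW} C. Gu, W. Wang, An Arnoldi-Inout algorithm for computing PageRank problems, J. Comput. Appl. Math. 309 (2017).

\bibitem{Dong} Y. Dong, C. Gu, Z. Chen, An Arnoldi-Inout method accelerated with a two-stage matrix splitting iteration for computing PageRank, Calcolo 54 (2017).

\bibitem{MDF} G.-C. Meng, Y.-X. Dong, Y.-H. Feng, Enhanced preprocessed multi-step splitting iterations for computing PageRank, arXiv:2406.04749 (2024).

\bibitem{Saad} Y. Saad, Variations on Arnoldi's method for computing eigenelements of large unsymmetric matrices, Linear Algebra Appl. 34 (1980).

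\bibitem{BER} C. Beattie, M. Embree, J. Rossi, Convergence of restarted Krylov subspaces to invariant subspaces, SIAM J. Matrix Anal. Appl. 25 (2004).

\bibitem{BES} C. Beattie, M. Embree, D. C. Sorensen, Convergence of polynomial restart Krylov methods for eigenvalue computations, SIAM Rev. 47 (2005).

\bibitem{Carden} R. L. Carden, Ritz values and Arnoldi convergence for non-Hermitian matrices, PhD thesis, Rice University (2011).

\bibitem{Embree} M. Embree, The Arnoldi eigenvalue iteration with exact shifts can fail, SIAM J. Matrix Anal. Appl. 31 (2009).

\bibitem{DTM} J. Duintjer Tebbens, G. Meurant, Any Ritz value behavior is possible for Arnoldi and for GMRES, SIAM J. Matrix Anal. Appl. 33 (2012).

\bibitem{Simons} N. Amsel et al., Linear systems and eigenvalue problems: open questions from a Simons workshop, arXiv:2602.05394 (2026).

\bibitem{GK} I. C. Gohberg, M. G. Krein, Introduction to the Theory of Linear Nonselfadjoint Operators, American Mathematical Society (1969).

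\bibitem{Widom} H. Widom, Polynomials associated with measures in the complex plane, J. Math. Mech. 16 (1967).

\bibitem{Akaike} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959).

\bibitem{Forsythe} G. E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, Numer. Math. 11 (1968).

\end{thebibliography}

\end{document}
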